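# Near-Optimal Pumping by Simulation in Groundwater Models with an Integral Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discrete-time groundwater management when the recharge and the concave benefits are random, arbitrarily correlated, and known only through a conditional simulator. With the integral pumping cost of Huh, Krishnamurthy and Weber, we prove two results. (a) For an aquifer with any number of cells, linear flow and a marginal cost proportional to lift, a fraction $1-\epsilon$ of the optimal expected surplus over $T$ periods can be earned using $(T/\epsilon)^{O(1/\epsilon)}$ simulations and deterministic one-period problems. No bound on the size or variability of the data is needed. (b) For a single cell with nonnegative recharge and a convex marginal cost, such a scheme, polynomial in $T$ for fixed $\epsilon$, exists if and only if the marginal cost satisfies a doubling condition. We show that when this condition fails, or under any nonconstant traditional cost, no number of simulations fixed independently of the data can guarantee a fraction greater than $1/T$. We also apply the method to fractional online load balancing.

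## 1 Introduction

This paper asks whether a nearly optimal pumping policy can be computed for an aquifer with many cells, over many periods, when weather and demand are correlated over time. The dynamic programming approach that begins with Burt [5] is effective for one cell with independent recharge. Spatial models [1] are much larger; that of [10] has 246 cells. The state must then record every cell, together with all that the past reveals about the future, and dynamic programming is no longer feasible. We show that the answer to our question depends on the form of the pumping cost.

Let $C(x,w)$ be the cost of taking $w$ units of water from a cell whose stock is $x$. The traditional choice is
$$C(x,w)=c(x)w, \tag{1}$$
with $c$ nonincreasing. Huh, Krishnamurthy and Weber [14] replaced it by
$$C(x,w)=\int_{x-w}^{x}\gamma(z)\,dz, \tag{2}$$
with $\gamma$ nonincreasing and convex. For one cell, they proved concavity and monotonicity properties under (2), and showed that several of these fail under (1).

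We find that the two costs also differ sharply in what can be computed. Suppose that the manager can simulate the future given the past. A *simulation scheme* earns at least $1-\epsilon$ times the expected surplus of the optimal policy. For each fixed $\epsilon$, it uses a number of simulations and of deterministic one-period problems that is polynomial in the numbers of cells and periods. This number may not depend on the discount factor, on the probability law, or on the size of the benefits and recharges. For random concave benefits we establish the following.

- **Property** (a): Under (2), a simulation scheme exists for aquifers with linear flow and a marginal cost proportional to lift. The number of simulations does not depend on the number of cells.
- **Property** (b): Under (2), for one cell with nonnegative recharge, a simulation scheme exists exactly when $\gamma$ satisfies the doubling condition (4) below. Otherwise the best fraction that a data-independent number of simulations can guarantee is $1/T$.
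- **Property** (c): Under (1), that best fraction is $1/T$ for every nonconstant $c$. With many cells, earning a fraction $T^{\epsilon-1}$ is NP-hard, even when $c$ is linear and nothing is random.

The fraction $1/T$ is what one obtains by pumping in a single randomly chosen period.

Earlier schemes with relative error for multistage stochastic optimization fix the number of stages [17], or require a scalar state and independent randomness [11]. The bounds for stochastic dual dynamic programming assume independence and are exponential in the dimension of the state [16]. Closest to our work are three papers that allow long horizons and general correlations by nesting simulations to a bounded depth. Chen and Goldberg [7] treat optimal stopping. Their error is additive for bounded rewards, and their exponent for relative error grows with the coefficient of variation of the largest reward. Cetin, Chen and Goldberg [6] obtain additive error $\epsilon T$ for normalized sparse packing problems. Zhang and Jaillet [18] do so for convex problems with bounded domains and Lipschitz constants.

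The methods of [6, 18] depend on $T$ more favorably than ours, but their error can exceed the whole surplus. We know of no earlier scheme for groundwater management, or for allocation with convex costs, that achieves relative error with an unrestricted horizon, dimension, correlation and scale.

Our policy is built in levels. Each level acts greedily against simulated futures of the level below, and is then averaged with it. Nested simulation on demand comes from [6, 7, 18]. The averaging is that of Frank and Wolfe [9], used for policies in [15]. The greedy inequality is of the kind that gives constant competitive ratios for online allocation with convex costs [2, 3, 13]. The new step is to show that this combination raises a constant ratio to $1-\epsilon$ against the best policy, and that the curvature supplied by (2) pays for all the sampling error, however heavy the tails of the data.

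## 2 Model

There are $n$ cells and $T$ periods. At the start of period $t$ the manager observes $\xi_t$. Each $\xi_t$ takes finitely many values, and none of our bounds depends on how many. The joint law of the *scenario* $(\xi_1,\dots,\xi_T)$ is arbitrary. The history $\xi_{\le t}$ determines:

- the latest recharge $R_{t-1}\in\mathbb R^n$;
- a compact convex set $K_t\subset\mathbb R^n_+$ of possible withdrawals, with $0\in K_t$;
- a continuous concave benefit $B_t$ on $K_t$, with $B_t(0)=0$.

The manager then chooses $w_t\in K_t$. Starting from a known $x_1$, the stocks evolve as
$$x_{t+1}=P(x_t-w_t)+R_t ,$$
where the nonnegative matrix $P$ describes flow between cells. The cost $C(x_t,w_t)$ is a sum over cells of terms of the form (1) or (2).

A *policy* chooses $w_t$ using $\xi_{\le t}$ and randomness independent of the scenario. Its expected surplus is
$$J(w)=E\sum_{t=1}^T\delta^t\,[B_t(w_t)-C(x_t,w_t)],\qquad \delta\in(0,1].$$
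Let $J^*\ge0$ be the supremum over policies. Under (2) it is attained, by compactness, by a nonrandomized policy $w^*$. Let $\bar x_t$ be the stock in period $t$ if nothing is ever pumped. It is determined by $\xi_{\le t}$, and $x_t\le\bar x_t$.

We study (2) in two settings.

**Setting A** (many cells). The marginal cost in cell $i$ is $\gamma_i(z)=\ell_i-z/S_i$, with $S_i>0$, and
$$\sum_iP_{ij}\le1\ \text{ for all } j,\qquad \sum_jP_{ij}S_j\le S_i\ \text{ for all } i. \tag{3}$$
Here $S_i$ is the storage of cell $i$ per unit of head, so $\gamma_i$ is the lift, valued at a common energy price of one. Condition (3) says that flow neither creates water nor raises a uniform positive head. Linear Darcy flow, with or without leakage, has these properties.

**Setting B** (the aquifer of [14]). Here $n=1$, $P=1$, $R_t\ge0$, and $\gamma:\mathbb R\to\mathbb R$ is convex and nonincreasing. The unpumped stocks $\bar x_t$ lie in a given nonempty set $I$. We call $\gamma$ *doubling on $I$* if, for some $p\ge2$,
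$$\gamma(x-2u)-\gamma(x)\le p\,[\gamma(x-u)-\gamma(x)]\qquad\text{for all }x\in I,\ u\ge0. \tag{4}$$

The manager knows everything except the law of the scenario. That law is specified by transition probabilities at every history, and is accessible through a *simulator*. Given a history, the simulator returns a fresh sample of the remaining observations. We count simulator calls and *one-period problems*, by which we mean maximizations of a known deterministic concave function over one set $K_t$. Decisions are computed as they are needed.

EXAMPLE. For $r\ge1$, the function $\gamma(z)=\max(-z,0)^r$ is doubling on $(-\infty,0]$ with $p=2^r$. A layered aquifer, in which $\gamma$ is convex with slopes in $[-b,-a]$ for some $a>0$, is doubling with $p=1+b/a$. The function $e^{-z}$ is not doubling on any $I$.

EXAMPLE. Looking ahead is necessary under (2). Take one cell with $\gamma(z)=-z$, $x_1=0$, $P=\delta=1$ and no recharge. Let $B_t(w)=tw$ on $[0,T]$. Myopic pumping takes one unit in each period and earns $T/2$. Waiting until the last period earns $T^2/2$.

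## 3 Analysis

Under (2), we separate the cost of pumping at the unpumped stock from the extra cost caused by drawdown. For a plan $w\in\mathbb R_+^{nT}$, define
$$b_t(w_t)=\delta^t\Big[B_t(w_t)-\sum_i\gamma_i(\bar x_{ti})w_{ti}\Big],\qquad F(w)=\sum_t\delta^t\Big[C(x_t,w_t)-\sum_i\gamma_i(\bar x_{ti})w_{ti}\Big].$$
Writing $b(w)=\sum_tb_t(w_t)$, we have
$$J(w)=E[b(w)-F(w)]. \tag{5}$$
Each $b_t$ is continuous, concave, zero at $0$, and determined by $\xi_{\le t}$. We use four conditions on $F$, required in every scenario.

- (F1) $F$ is continuous, convex and nonnegative, and $F(0)=0$.
- (F2) For each $e\ge0$, the increment $F(y+e)-F(y)$ is nondecreasing in $y\ge0$.
- (F3) $s^2F(w)\le F(sw)\le s^pF(w)$ for all $s\ge1$, where $p\ge2$ is a constant.
- (F4) If $w$ vanishes after period $t$, then $F(w)$ is determined by $\xi_{\le t}$.

Conditions (F1) and (F2) imply that $F(y+e)\ge F(y)+F(e)$. In particular, $F$ is nondecreasing.

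In Theorem 1, part (i) applies to any problem of the form (5). Part (ii) is Property (a), and part (iii) is the positive half of Property (b).

**Theorem 1.** *Let $0<\epsilon\le1/2$. In each case below there is a policy with $J\ge(1-\epsilon)J^*$ that uses at most the stated number of simulator calls and one-period problems. The implied constants are absolute.*

(i) *For any problem (5) with $b_t$ and $K_t$ as above and $F$ satisfying (F1)–(F4), the number is $(npT/\epsilon)^{O(p^2/\epsilon^2)}$.*

(ii) *In Setting A, it is $(T/\epsilon)^{O(1/\epsilon)}$.*

(iii) *In Setting B, if (4) holds, it is $(pT/\epsilon)^{O(p^2/\epsilon^2)}$.*

The proof uses three lemmas. The first rests on the regrouping of terms by which concavity is proved in [14].

**Lemma 1.** *In Setting A, $F$ is a positive semidefinite quadratic form and satisfies (F1)–(F4) with $p=2$. In Setting B, (4) implies (F1)–(F4).*

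*Proof.* Condition (F4) is immediate in both settings.

SETTING A. Let $d_t=\bar x_t-x_t$ and $e_t=d_t+w_t$, so that $d_1=0$ and $d_{t+1}=Pe_t$. With $\Phi(d)=\sum_id_i^2/(2S_i)$,
$$F(w)=\sum_t\delta^t[\Phi(d_t+w_t)-\Phi(d_t)]=\sum_{t<T}\delta^t[\Phi(e_t)-\delta\Phi(Pe_t)]+\delta^T\Phi(e_T).$$
The first expression is a quadratic form in $w$ with nonnegative coefficients, which gives (F2) and (F3). For any real vector $e$, the Cauchy–Schwarz inequality and (3) give $(Pe)_i^2\le S_i\sum_jP_{ij}e_j^2/S_j$. Dividing by $2S_i$ and summing over $i$ yields $\Phi(Pe)\le\Phi(e)$. Thus the second expression is positive semidefinite, which gives (F1).

SETTING B. Let $W_t=w_1+\dots+w_t$, $g_t(u)=\gamma(\bar x_t-u)-\gamma(\bar x_t)$ and $g_{T+1}=0$. Then
$$F(w)=\sum_t\delta^t\int_{W_{t-1}}^{W_t}g_t(u)\,du=\sum_t\delta^t\int_0^{W_t}[g_t(u)-\delta g_{t+1}(u)]\,du.$$
Since $\gamma$ is convex and $\bar x_{t+1}\ge\bar x_t$, the function $g_t-g_{t+1}$ is nondecreasing. Hence $g_t-\delta g_{t+1}$ is nondecreasing, and it vanishes at $0$. Each term of the last sum is therefore a nonnegative convex function of $W_t$, which gives (F1) and (F2).

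For $1\le s\le2$, convexity of $g_t$, condition (4) and Bernoulli's inequality give
$$s\,g_t(u)\le g_t(su)\le[1+(p-1)(s-1)]\,g_t(u)\le s^{p-1}g_t(u).$$
By iteration, $s\,g_t(u)\le g_t(su)\le s^{p-1}g_t(u)$ for all $s\ge1$. Since $F(sw)=s\sum_t\delta^t\int_{W_{t-1}}^{W_t}g_t(su)\,du$, we obtain (F3). □

We now define policies $w^0,w^1,\dots$, using a sample size $m\ge2$. In period $t$ we identify a vector $e\in\mathbb R^n_+$ with the plan that pumps $e$ in that period and nothing otherwise. We write $v_{\le t}$ for the plan $v$ with all later withdrawals set to zero.

Let $w^0=0$. Level $k\ge1$ has step size $\beta=2/k$. It runs level $k-1$ as a side calculation, which level $k$ never influences, and it builds an auxiliary plan $v$. Put
$$y^t=w^{k-1}+\beta v_{\le t},\qquad D_t(e)=F(y^{t-1}+e)-F(y^{t-1}).$$
The added cost $D_t$ is not known in period $t$, because it involves the future of the scenario and of $w^{k-1}$. In period $t$, level $k$ does the following.

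1. Advance level $k-1$ by one period, obtaining $w^{k-1}_t$.
2. For $r=1,\dots,m$, call the simulator at the current history. Run a copy of level $k-1$ from its present internal state along the simulated future, with fresh randomness. Let $D_t^r$ be the resulting version of $D_t$, and let $\bar D_t$ be the average of these $m$ functions.
3. Choose $v_t$ to maximize $\beta b_t(v)-\bar D_t(\beta v)$ over $v\in K_t$, breaking ties by a fixed rule.
4. Set $w_t^k=(w_t^{k-1}+\beta v_t)/(1+\beta)$, which lies in $K_t$.

Let $E_t$ denote expectation given $\xi_{\le t}$ and all random draws made before step 2 of period $t$. Given this information, $D_t,D_t^1,\dots,D_t^m$ are independent and identically distributed. Put $H_t(e)=E_tD_t(e)$. The next lemma bounds the amount by which the sample underestimates $H_t$, in terms of the cost itself.

**Lemma 2.** *Assume (F1)–(F4), and let $0<\eta\le1$ and $A=(8p/\eta)^p$. If $m\ge nA^4\ln(1+nA^3)$, then*
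$$E_t\sup_{e\in\mathbb R^n_+}\big[H_t(e)-\bar D_t(e)-\eta F(e)\big]\le\eta\,E_tF(y^{t-1}). \tag{6}$$
*In Setting A, it suffices that $m\ge\eta^{-2}$.*

*Proof.* Drop the subscript from $D_t$, $\bar D_t$ and $H_t$. Write $y=y^{t-1}$ and $\varphi=E_tF(y)$. By (F4), $F(e)$ is known, and is the same in every sample.

In Setting A, $F(e)=\|e\|^2$ for an inner product $(\cdot,\cdot)$ on $\mathbb R^n$, and $D(e)=\|e\|^2+(g,e)$ for a random vector $g$. The Cauchy–Schwarz inequality for $F$ gives $\|g\|^2\le4F(y)$. If $\bar g$ is the sample mean, the supremum in (6) is at most $\|E_tg-\bar g\|^2/(4\eta)$. Its expectation is at most $\varphi/(\eta m)\le\eta\varphi$.

For the general case, convexity and (F3) give, for plans $y',y''$ and $0<\lambda<1$,
$$F(y'+y'')\le(1-\lambda)^{1-p}F(y')+\lambda^{1-p}F(y''). \tag{7}$$
Taking $\lambda=\eta/(8p)$, we obtain
$$F(y'+y'')\le F(y')+\tfrac\eta4\,[F(y')+AF(y'')]. \tag{8}$$

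Suppose that $F(e)\ge A\varphi$. Then (8), with $y'=e$ and $y''=y$, gives $H(e)\le(1+\eta/2)F(e)$. Also $\bar D(e)\ge F(e)$. So the bracket in (6) is at most zero. We may therefore assume that $\varphi>0$ and restrict $e$ to $\Omega=\{e\ge0:F(e)\le A\varphi\}$.

If $F$ vanishes on one of the $n$ coordinate axes of period $t$, then letting $\lambda\to0$ in (7) shows that $F$ does not depend on that coordinate. We discard such coordinates. For each remaining coordinate, let $h_i\in(0,\infty)$ be its largest value on $\Omega$. This value is attained on the axis, so $d=(h_i/n)_i$ lies in $\Omega$ by convexity.

Round each coordinate of $e\in\Omega$ down to a multiple of $A^{-3}d_i$. This gives a point $e^\circ\in\Omega$, in a grid of at most $(1+nA^3)^n$ points that includes $0$. Convexity and (F3) give $F(e^\circ+d)\le2^pA\varphi$. Since $H$ is nonnegative, nondecreasing and convex, (8) with $y'=y$ gives
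$$H(e)\le H(e^\circ)+A^{-3}H(e^\circ+d)\le H(e^\circ)+\tfrac\eta4A^{-3}(1+2^pA^2)\varphi\le H(e^\circ)+\tfrac\eta4\varphi .$$

Let $\kappa=\eta A^2\varphi/4$ and $D'=\min(D,\kappa)$, and let $\bar D'$ be the sample mean of $D'$. By (8), $D(e^\circ)\le\frac\eta4F(y)+\kappa$, so $H(e^\circ)\le E_tD'(e^\circ)+\frac\eta4\varphi$. Moreover, $\bar D(e)\ge\bar D'(e^\circ)$. Hence the supremum in (6) is at most
$$\tfrac\eta2\varphi+\max_{e^\circ}\,[E_tD'(e^\circ)-\bar D'(e^\circ)].$$
The expected maximum of $N$ centered averages, each of $m$ independent variables with range of length at most $\kappa$, is at most $\kappa\sqrt{\ln N/(2m)}$ [4, Chapter 2]. By the choice of $m$, this is at most $\eta\varphi/4$. □

The main step requires one further condition, for some $q\ge1$. It holds with $q=1$ in Setting A, and we shall arrange it in general by smoothing.

- (F5) For each $w$, the quantity $F(sw)/s$ is a concave function of $s^q$ on $s>0$.

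**Lemma 3.** *Assume (F1)–(F5), and let $\theta=1/(1+3q\beta)$. Suppose that (6) holds in every period, with $\eta T\le(\beta\theta)^2$. Then, for every nonrandomized policy $u$,*
$$(1+\beta)J(w^k)\ge J(w^{k-1})+\beta\,E[b(u)-\theta F(u/\theta)]. \tag{9}$$

*Proof.* Write $y=y^T=(1+\beta)w^k$. By step 3,
$$\beta b_t(v_t)-\bar D_t(\beta v_t)\ge\beta b_t(u_t)-\bar D_t(\beta u_t).$$
Since $u_t$ is determined by $\xi_{\le t}$, we have $E\bar D_t(\beta u_t)=ED_t(\beta u_t)$. Since $D_t$ is conditionally independent of the samples that determine $v_t$, we have $ED_t(\beta v_t)=EH_t(\beta v_t)$. Also $F(\beta v_t)+F(y^{t-1})\le F(y^t)\le F(y)$. Thus (6) gives
$$E[\beta b_t(v_t)-D_t(\beta v_t)]\ge E[\beta b_t(u_t)-D_t(\beta u_t)-\eta F(y)]. \tag{10}$$

We sum (10) over $t$. On the left, $\sum_tD_t(\beta v_t)=F(y)-F(w^{k-1})$. On the right, $y^{t-1}\le y+\beta u_{\le t-1}$, so (F2) gives
$$\sum_tD_t(\beta u_t)\le\sum_t[F(y+\beta u_{\le t})-F(y+\beta u_{\le t-1})]=F(y+\beta u)-F(y).$$
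By concavity, $(1+\beta)b(w^k)\ge b(w^{k-1})+\beta b(v)$. Combining these facts,
$$(1+\beta)J(w^k)\ge J(w^{k-1})+E\big[\beta b(u)+(2-\eta T)F(y)-F(y+\beta u)-(1+\beta)F(w^k)\big].$$

Put $\psi(s)=F(sy)/s$, $s_-=1/(1+\beta)$ and $s_+=1/(1-\beta\theta)$. Then $(1+\beta)F(w^k)=\psi(s_-)$. By convexity, $F(y+\beta u)\le\psi(s_+)+\beta\theta F(u/\theta)$. It therefore suffices to prove that
$$2\psi(1)-\psi(s_-)-\psi(s_+)\ge(\beta\theta)^2\psi(1). \tag{11}$$

By (F3), $\psi(1)-\psi(s_-)\ge(1-s_-)\psi(1)\ge0$. Bernoulli's inequality gives
$$1-s_-^q\ge\frac{q\beta}{1+q\beta},\qquad s_+^q-1\le\frac{q\beta}{1+2q\beta}.$$
Hence, by (F5),
$$\psi(s_+)-\psi(1)\le\frac{1+q\beta}{1+2q\beta}\,[\psi(1)-\psi(s_-)].$$
The left side of (11) is therefore at least
$$\frac{q\beta}{1+2q\beta}\cdot\frac{\beta}{1+\beta}\,\psi(1)\ge(\beta\theta)^2\psi(1).\qquad\square$$

*Proof of Theorem 1.* First assume (F5). Fix a top level $L$, put $\eta=4/[T(L+6q)^2]$, and choose $m$ by Lemma 2. At level $k\le L$ we have $\theta=k/(k+6q)$ and $\beta\theta=2/(k+6q)$, so Lemma 3 applies.

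Take $u=\theta w^*$. This policy is feasible and satisfies $b(u)\ge\theta b(w^*)$, so the expectation in (9) is at least $\theta J^*$. With $\Delta_k=J^*-J(w^k)$, we obtain
$$(k+2)\Delta_k\le k\Delta_{k-1}+\frac{12q}{k+1}J^*.$$
Since $\Delta_0=J^*$, induction gives $\Delta_k\le12qJ^*/(k+2)$ for $k\le L$. Thus
$$J(w^L)\ge\Big(1-\frac{12q}{L+2}\Big)J^*. \tag{12}$$

Let $N_k$ be the largest number of calls and one-period problems needed to advance level $k$ by one period. Then $N_0=0$ and
$$N_k\le N_{k-1}+m[1+(T-1)N_{k-1}]+1\le mTN_{k-1}+2m .$$
The total over all periods is at most $TN_L\le4(mT)^L$. In Setting A we take $q=1$, $L=\lceil12/\epsilon\rceil$ and $m=\lceil\eta^{-2}\rceil$. This proves (ii).

For (i), let $q=2(p-1)/\epsilon$ and $\sigma=1-\epsilon/2$, and define
$$\tilde F(w)=q\int_1^\infty F(rw)\,r^{-q-2}\,dr .$$
By (F3), $F\le\tilde F\le F/\sigma$. The function $\tilde F$ inherits (F1)–(F4). To check (F5), write $\psi(s)=F(sw)/s$ and substitute $\tau=(sr)^{-q}$. This gives
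$$\frac{\tilde F(sw)}s=s^q\,\Psi(s^{-q}),\qquad\text{where }\ \Psi(a)=\int_0^a\psi(\tau^{-1/q})\,d\tau .$$
Since $\psi$ is nondecreasing, $\Psi$ is concave. So is its perspective $a\mapsto a\Psi(1/a)$, which proves (F5).

Let $\tilde J$ be the objective (5) with $\tilde F$ in place of $F$. Then $\tilde J\le J$. Also $\tilde F(\sigma w^*)\le\sigma F(w^*)$ by (F3), so $\tilde J^*\ge\tilde J(\sigma w^*)\ge\sigma J^*$. Run the policy for $\tilde F$ with $L=\lceil24q/\epsilon\rceil$. By (12),
$$J(w^L)\ge\tilde J(w^L)\ge\sigma\tilde J^*\ge\sigma^2J^*\ge(1-\epsilon)J^*.$$
Here $L=O(p/\epsilon^2)$ and $m=(npT/\epsilon)^{O(p)}$, which proves (i). Part (iii) follows from (i) and Lemma 1. □

We turn to the negative results. Under either cost, the fraction $1/T$ can be earned without simulation. Indeed, since $x_t\le\bar x_t$,
$$J^*\le\sum_t\delta^tE\max_{w\in K_t}[B_t(w)-C(\bar x_t,w)].$$
Pumping myopically in one uniformly chosen period, and in no other, earns $1/T$ of the right side. The next theorem shows when this cannot be improved. Its construction adapts the rare-event examples used in prophet inequalities for dependent variables [12].

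**Theorem 2.** *Take one cell with $P=\delta=1$ and no recharge. Suppose that either*

(i) *the cost is (1), with $c$ nonincreasing and nonconstant, or*

(ii) *the cost is (2), with $\gamma$ convex, nonincreasing and not doubling on $I$.*

*Fix $T$, $M$ and $\epsilon>0$. For every algorithm making at most $M$ simulator calls, there is an instance with random linear benefits on which $J^*>0$ and $J\le(1/T+\epsilon)J^*$. In case (ii), the instance has $x_1\in I$.*

*Proof.* Choose $N>1$, $\rho>1$ and $\alpha\in(0,1)$ so that
$$\rho\Big[\frac1{N-1}+\frac N{N-1}\Big(\frac1T+M\alpha\Big)\Big]\le\frac1T+\epsilon. \tag{13}$$
Put $Z_t=N^t\alpha^{1-t}$ and $W_t=w_1+\dots+w_t$.

Each period is dry or wet, and period 1 is dry. Pumping is possible only while all periods so far have been dry. There are $T$ candidate laws. Under law $\tau$, an all-dry history of length less than $\tau$ is followed by a dry period with probability $\alpha$. Every other history is followed by a wet period.

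We shall choose benefits, the same for all $T$ laws, and numbers $\pi,u>0$ such that
$$\text{realized surplus}\le\pi u\Big(1+\rho\sum_tZ_tf_t\Big),\qquad J^*\ge\pi u(N^\tau-1)\ \text{ under law }\tau. \tag{14}$$
Here $f_t\ge0$ is a function of $w_1,\dots,w_t$ that vanishes when $w_t=0$, and $\sum_tf_t\le1$.

CASE (i). Choose $x_1$ and $u$ with $\pi=c(x_1-u)-c(x_1)>0$. During the drought let $K_t=[0,uZ_t]$ and $B_t(w)=(c(x_1)+\pi)w$. Let $f_t$ indicate that $t$ is the first period with $W_t\ge u$. The periods with $W_t<u$ earn at most $\pi u$ in total. The period with $f_t=1$ earns at most $\pi uZ_t$, and later periods earn at most zero. Pumping $uZ_\tau$ in period $\tau$ alone has expected surplus $\pi uN^\tau$. This proves (14).

CASE (ii). Write $g_x(u)=\gamma(x-u)-\gamma(x)$. There are $x\in I$ and $u>0$ with $g_x(\rho u)>Z_T\,g_x(u)$, since otherwise iteration would give (4). Put $x_1=x$ and $\pi=g_x(\rho u)/Z_T$, so that $\pi>g_x(u)\ge0$. During the drought let $K_t=[0,u]$ and $B_t(w)=(\gamma(x)+\pi Z_t)w$.

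Period $t$ earns $\int_{W_{t-1}}^{W_t}[\pi Z_t-g_x(s)]\,ds$, and the integrand is at most zero for $s\ge\rho u$. The first bound in (14) follows by taking $f_t$ to be the fraction of $[0,\rho u]$ covered by $[W_{t-1},W_t]$. Pumping $u$ in period $\tau$ alone earns at least $\alpha^{\tau-1}\pi u(Z_\tau-1)$ in expectation, which gives the second bound.

Now consider a reference run of the algorithm, in which every real period is dry and every simulator call returns an all-wet continuation. Since $\sum_tf_t\le1$, some $\tau$ has $Ef_\tau\le1/T$ in this run. Use law $\tau$.

Under this law, each call returns an all-wet continuation with probability at least $1-\alpha$. Given that the drought lasts through period $\tau$, the actual run can therefore be coupled to agree with the reference run through that period, except with probability at most $M\alpha$. Hence $E[Z_\tau f_\tau]\le N^\tau(1/T+M\alpha)$. Also $E[Z_tf_t]\le N^t$ for $t<\tau$, and $f_t=0$ for $t>\tau$. By (14),
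$$\frac J{J^*}\le\frac{\rho\,\big[\sum_{t=0}^{\tau-1}N^t+N^\tau(1/T+M\alpha)\big]}{N^\tau-1},$$
which is at most the left side of (13). □

Theorems 1(iii) and 2(ii) together give Property (b).

**Corollary 1.** *Fix $\gamma$ and $I$. Setting B, with arbitrary random concave benefits, has a simulation scheme if and only if $\gamma$ is doubling on $I$.*

With several cells, the traditional cost is an obstacle even without uncertainty. This completes Property (c).

**Theorem 3.** *Take cost (1) with $c(z)=-z$ in every cell, $x_1=0$, $\delta=1$ and no recharge. For every fixed $\epsilon\in(0,1)$, it is NP-hard to find a plan with $J\ge T^{\epsilon-1}J^*$. This holds even when $P$ is symmetric and stochastic, and the benefits are deterministic and linear on boxes.*

*Proof.* Zuckerman [19] proved that, for every $\epsilon'>0$, it is NP-hard to approximate the largest independent set of a $T$-vertex graph within a factor $T^{1-\epsilon'}$. Take a graph on $\{1,\dots,T\}$ with $T\ge2$. Put $\nu=T^{-T-4}$ and $\pi=\nu T^{-T}$.

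Make a cell for each vertex. For each edge $\{s,t\}$ with $s<t$, join cells $s$ and $t$ by a path of $t-s$ links through new cells. Give its first link, called *weak*, the weight $\nu/T$, and give its other links the weight $1/T$. These weights are the nonzero off-diagonal entries of the symmetric matrix $P$. Choose the diagonal so that each row sums to one. The instance has polynomial size.

In period $t$ only cell $t$ may pump. It pumps an amount $a_t\in[0,1]$, with benefit $\pi a_t$. Then
$$J=\pi\sum_ta_t-\sum_{s<t}(P^{t-s})_{ts}\,a_sa_t .$$
If $s$ and $t$ are adjacent, then $(P^{t-s})_{ts}\ge\pi$. Otherwise every walk between them crosses weak links at least twice. Each step of the chain $P$ crosses a weak link with probability at most $\nu$, so $(P^{t-s})_{ts}\le T^2\nu^2$.

Let $i^*$ be the size of a largest independent set. Pumping on that set gives $J^*\ge\pi i^*-T^4\nu^2/2\ge\pi i^*/2$.

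Conversely, $J$ is affine in each $a_t$. So any plan can be rounded in polynomial time, without loss, to the indicator of a set of vertices. Deleting one endpoint of each edge inside this set leaves an independent set of size at least $J/\pi$. A plan with $J\ge T^{\epsilon-1}J^*$ thus approximates $i^*$ within a factor $2T^{1-\epsilon}$, which is at most $T^{1-\epsilon/2}$ for large $T$. □

REMARK: In Setting A, cost (2) exceeds cost (1), with $c=\gamma$, only by $\sum_iw_i^2/(2S_i)$. This term alone separates Theorem 1(ii) from Theorems 2(i) and 3. In that setting, each one-period objective is $\beta b_t$ minus an explicit separable quadratic, computable from the samples in polynomially many arithmetic operations. If each cell has its own benefit and capacity, the problem splits into $n$ scalar problems. In parts (i) and (iii) of Theorem 1, the objective also involves the one-dimensional integral defining $\tilde F$.

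The exponents in Theorem 1 are large, and we do not claim that they are optimal or practical. We have not treated nonlinear flow, or nonlinear $\gamma$ in connected cells. Theorems 2 and 3 use benefits that vary over time, so they do not apply to the model of [14] with a single fixed benefit function.

## 4 Other Sequential Allocation Problems

Theorem 1(i) applies beyond groundwater. In online welfare maximization with production costs [3, 13], customers arrive in turn and receive goods whose marginal cost rises with the total produced. Suppose that the goods are divisible and the valuations concave. Suppose also that each good's production cost is convex and, apart from a linear term, satisfies (F3). Then Theorem 1(i) earns $1-\epsilon$ times the welfare of the best online policy, under any arrival process that can be simulated conditionally on its past.

The method also applies when demands must be met, as in fractional load balancing and routing [2].

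**Corollary 2.** *Fix $p\ge2$ and $\epsilon>0$. Suppose that in each period a load vector $w_t$ must be chosen from a nonempty compact convex set $K_t\subset\mathbb R^n_+$ determined by $\xi_{\le t}$, which need not contain $0$. Using polynomially many (in $n$ and $T$) simulator calls and one-period problems, one can keep $E\|\sum_tw_t\|_p^p$ within a factor $1+\epsilon$ of its minimum over policies.*

*Proof.* The function $F(w)=\|\sum_tw_t\|_p^p$ satisfies (F1)–(F5) with $q=p-1$. Take $b=0$. Lemmas 2 and 3 use neither $0\in K_t$ nor $w^0=0$. Let $w^0$ instead choose, in each period, the load that increases $F$ least, and let $u$ be an optimal nonrandomized policy.

Summing the increments as in Lemma 3 gives $F(w^0)\le F(w^0+u)-F(w^0)$. By (8) with $\eta=1$, it follows that $F(w^0)\le(8p)^pF(u)$. Write $F_k=EF(w^k)$ and $F^*=EF(u)$, and choose $\eta$ and $m$ for a top level $L$ as before. Then (9) gives
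$$(k+2)F_k\le kF_{k-1}+2(1+6q/k)^qF^*.$$
Multiplying by $k+1$ and summing over $k\le L$, we obtain
$$(L+1)(L+2)F_L\le2F_0+2F^*\sum_{k=1}^L(k+1)(1+6q/k)^q\le(L^2+O(L))F^*,$$
where the implied constant depends only on $p$. A level $L$ depending only on $p$ and $\epsilon$ therefore suffices. □

Finally, Huh, Krishnamurthy and Weber [14] relate their model to the invincible fighter, who spends a fixed stock of ammunition on targets that arrive at random, much as in the investment problem of [8]. That problem has the same monotonicity properties as theirs. Once the values of the targets are arbitrary and correlated, however, the fixed stock acts like a marginal cost that is not doubling. The proof of Theorem 2 applies, with a unit stock, reward $Z_tw_t$ and $f_t=w_t$, and limits the guarantee to $1/T$.

## References

[1] S. Athanassoglou, G. Sheriff, T. Siegfried, and W. T. Huh. Optimal mechanisms for heterogeneous multi-cell aquifers. *Environmental and Resource Economics*, 52:265–291, 2012.

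[2] B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter. Load balancing in the $L_p$ norm. In *Proceedings of FOCS*, 1995.

[3] A. Blum, A. Gupta, Y. Mansour, and A. Sharma. Welfare and profit maximization with production costs. In *Proceedings of FOCS*, 2011.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] O. R. Burt. Optimal resource use over time with an application to ground water. *Management Science*, 11(1):80–93, 1964.

[6] S. Cetin, Y. Chen, and D. A. Goldberg. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

[7] Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

[8] C. Derman, G. J. Lieberman, and S. M. Ross. A stochastic sequential allocation model. *Operations Research*, 23(6):1120–1130, 1975.

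[9] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

[10] T. Guilfoos, A. D. Pape, N. Khanna, and K. Salvage. Groundwater management: The effect of water flows on welfare gains. *Ecological Economics*, 95:31–40, 2013.

[11] N. Halman and G. Nannicini. Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. *SIAM Journal on Optimization*, 29(2):1131–1163, 2019.

[12] T. P. Hill and R. P. Kertz. A survey of prophet inequalities in optimal stopping theory. *Contemporary Mathematics*, 125:191–207, 1992.

[13] Z. Huang and A. Kim. Welfare maximization with production costs: A primal dual approach. In *Proceedings of SODA*, 2015.

[14] W. T. Huh, C. K. Krishnamurthy, and R. Weber. Concavity and monotonicity properties in a groundwater management model. *Naval Research Logistics*, 58(7):670–675, 2011.

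[15] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *Proceedings of ICML*, 2002.

[16] G. Lan. Complexity of stochastic dual dynamic programming. *Mathematical Programming*, 191:717–754, 2022.

[17] C. Swamy and D. B. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM Journal on Computing*, 41(4):975–1004, 2012.

[18] J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

[19] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
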